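# Subspace Clustering with the Product Objective: A Sharp Threshold for Global Convergence on Random Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhong, Jain and Dhillon proposed to cluster points from $K$ subspaces of dimension $r$ in $\mathbb R^d$ by minimizing a product of $K$ squared residuals with a power method. They proved local convergence and left global convergence open. We study this question for an alternating, shifted form of their method, on noiseless data from random subspaces, with $K$ and $r/d$ fixed and $r\to\infty$.

For subspaces with Gaussian bases there is a phase transition at $d\approx K^3r/4$, and the constant is sharp as $K\to\infty$. Above it, $O(r)$ points suffice for the objective to have *no spurious local minimum*, and the method recovers all subspaces from almost every initialization. Below it, if the subspaces are equally likely and the number of points grows faster than $r$, random initialization *collapses*: all $K$ estimates approach the principal subspace of the pooled data. With orthonormal bases, collapse occurs at every ratio $r/d$ once $K$ is large.

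We then remove the obstruction by saturating each residual sufficiently. For both kinds of bases, every $K$ and every $r/d\in(0,1)$, the saturated objective has no spurious local minimum with $O(r)$ points, and the same iteration converges globally.

## 1 Introduction

Subspace clustering asks for $K$ subspaces of dimension $r$ that together contain given points $\boldsymbol z_1,\dots,\boldsymbol z_N\in\mathbb R^d$. Zhong, Jain and Dhillon [23] introduced the objective

$$f_0(P_1,\dots,P_K)=\frac1N\sum_{i=1}^N\prod_{k=1}^K\|(I-P_k)\boldsymbol z_i\|^2 \tag{1}$$

over orthogonal projections $P_k$ of rank $r$. It is smooth, it vanishes at the ground truth, and a power iteration on it takes time linear in $N$. They proved superlinear convergence near the truth. In their experiments, random initialization also recovered heavily overlapping subspaces from a number of points proportional to $r$. They asked for a global guarantee.

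We show that the answer depends on the ambient dimension. When $d/r$ is large compared with $K^3$, the estimates repel one another strongly enough to separate. Otherwise each estimate is held in place by the bulk of the data. The repulsion can be strengthened by replacing each squared residual $\rho$ with

$$\ell_m(\rho)=\frac{1-e^{-m\rho}}{m},\qquad \ell_0(\rho)=\rho .$$

Our contributions are as follows. They concern noiseless data on random subspaces, with $K$ and $\theta=\lim r/d$ fixed and $r\to\infty$.

**(1) Global convergence.** For Gaussian bases and $1/\theta\ge\frac{K^3}{4}(1+C_0K^{-2/3})$, with $C_0$ an absolute constant, $O(r)$ points suffice for (1) to have no spurious local minimum. The alternating power method then converges to the truth from almost every start (Theorem 1).

**(2) Collapse.** For Gaussian bases, equal mixing weights, $N/r\to\infty$, $K\ge18$ and $1/\theta\le K(K-6)^2/4$, the randomly initialized method sends all its estimates to the principal subspace. This also happens for $K=5$ and $\theta=0.6$, the proportions of the experiment in [23]. For orthonormal bases it happens at every $\theta$ once $K$ is large (Theorem 2).

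**(3) An objective without the threshold.** For $m\ge m_0(K,\theta)$, the conclusions of (1) hold for the saturated objective at every $K$ and $\theta$, with either kind of basis (Theorem 3). This includes $r>d/2$, where every two subspaces intersect.

**Scope.** Algorithm 3 of [23] updates all estimates simultaneously, on fresh batches and without a shift. We analyze alternating updates on one data set, with any positive shift, and make no claim about the simultaneous version. Our statements about local minima do not depend on the algorithm. We locate the threshold only for Gaussian bases. The constant in $O(r)$ and the value $m_0$ are not explicit, and we do not bound the number of power iterations.

## 2 Related Work

**Product Objectives.** Multiplying residuals to eliminate labels goes back to generalized PCA [21]. The closest result to ours is Theorem 5 of [23], which requires a start near the truth. The mixed regression question raised in the same paper now has a polynomial-time solution [6].

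**Subspace Clustering.** Methods based on pairwise comparison or self-expression have recovery guarantees under affinity conditions [9, 14, 18]. For the $K$-subspaces iteration, [22] proves local convergence and supplies a spectral initialization. The papers [12, 13] study global minimizers of related losses. Our subject is different: we study all local minima, and the behavior of an iteration that has no initialization stage.

**Nonconvex Landscapes.** Bad local optima of Gaussian mixture likelihoods were constructed in [10]. The collapse we find resembles the merging of centers at high temperature in deterministic annealing [15]. To pass from the landscape to the iteration we use the approach of [1, 11].

**Random Matrices.** We use the Marchenko–Pastur equation [17], asymptotic freeness and subordination [3, 20], and the structure of free products [2, 19]. Two-resolvent formulas such as (11) below are a standard tool for eigenvector overlaps; see [5].

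## 3 The Product Objective on Random Subspaces

Fix $K\ge2$, $\theta\in(0,1)$ and positive mixing weights $\boldsymbol p$. Let $r,d\to\infty$ with $r/d\to\theta$. The points are generated independently by

$$c_i\sim\text{multinomial}(\boldsymbol p),\qquad \boldsymbol y_i\sim\text{Unif}(S^{r-1}),\qquad \boldsymbol z_i=U^*_{c_i}\boldsymbol y_i .$$

The bases $U_j^*\in\mathbb R^{d\times r}$ are independent. *Gaussian bases* have i.i.d. $\mathcal N(0,1/d)$ entries. *Orthonormal bases* are Haar distributed. In both cases the subspaces are uniformly random, and $P_j^*$ denotes the projection onto the $j$-th one.

Write $\hat\rho_{ik}=\|(I-P_k)\boldsymbol z_i\|^2$. For $m\ge0$ put

$$f_m=\frac1N\sum_i\prod_k\ell_m(\hat\rho_{ik}),\qquad \hat M_k=\frac rN\sum_i\ell_m'(\hat\rho_{ik})\prod_{l\ne k}\ell_m(\hat\rho_{il})\;\boldsymbol z_i\boldsymbol z_i^T .$$

Then $df_m=-\frac1r\sum_k\operatorname{tr}(\hat M_k\,dP_k)$.

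> **Algorithm 1** Alternating Power Method
>
> **Input:** data, $m\ge0$, shift $\epsilon>0$
>
> 1. Draw independent Haar frames $U_1,\dots,U_K\in\mathbb R^{d\times r}$.
> 2. Repeat: for $k=1,\dots,K$, set $U_k\leftarrow\mathrm{QR}\big((\hat M_k+\epsilon I)U_k\big)$, where $\hat M_k$ uses the current projections $P_l=U_lU_l^T$.

For fixed $K$, one sweep costs $O(Ndr)$ operations.

**Notation.** We set

$$\gamma=K\theta,\qquad \Sigma_j=U_j^*U_j^{*T},\qquad M(\boldsymbol a)=\sum_ja_j\Sigma_j,\qquad \langle A\rangle_j=\operatorname{tr}(A\Sigma_j)/r .$$

Matrix norms and matrix $o(1)$ terms are spectral unless marked otherwise. A tangent vector at $P$ is a matrix $X=(I-P)XP$, measured in Frobenius norm. Its geodesic has $\dot P=X+X^T$ and $\ddot P=2(XX^T-X^TX)$.

Two scalar functions recur:

$$\psi(\beta)=\beta-\sin\beta\cos\beta,\qquad \kappa(\beta)=\psi(\beta)/\sin^3\beta .$$

Both increase on $(0,\pi)$. Moreover $\psi(\pi-\beta)=\pi-\psi(\beta)$, $\kappa(\beta)=\frac23+O(\beta^2)$ near zero, and $\kappa(\pi/2)=\pi/2$.

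We call $f_m$ *benign with constant $C$* if the following holds for every $\xi\in[0,r^{-2}]$. Whenever $\|\operatorname{grad}f_m\|\le\xi$ and $\operatorname{Hess}f_m\succeq-\xi I$, the estimates can be relabeled so that $\max_k\|P_k-P_k^*\|\le Cr\xi$. Taking $\xi=0$, every critical point other than the truth has a direction of negative curvature.

### 3.1 Global Convergence above the Threshold

**Theorem 1** (Global Convergence). *There is an absolute constant $C_0$ with the following property. Suppose the bases are Gaussian and*

$$1/\theta\ \ge\ \tfrac14K^3\,(1+C_0K^{-2/3}). \tag{2}$$

*Then there is $C=C(K,\theta,\boldsymbol p)$ such that, if $N\ge Cr$, the following hold with probability tending to one:*

1. *$f_0$ is benign with constant $C$.*
2. *For every $\epsilon>0$ and almost every initialization, Algorithm 1 with $m=0$ converges to $(P_1^*,\dots,P_K^*)$ up to relabeling.*

The proof splits the limiting Hessian into a block diagonal part and a positive semidefinite coupling of rank at most $K-1$. One negative direction in each of the $K$ blocks therefore gives a negative direction overall. A block has such a direction when the top eigenspace of $M(\boldsymbol a)$ responds strongly enough to a change in $\boldsymbol a$. We compute this response in closed form for every $\boldsymbol a$ (Lemma 4). The details are in Appendices A and B.

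**Remark.** Since the benign property covers approximate critical points, second-order methods with complexity guarantees, such as [4], also apply from any start.

### 3.2 Collapse below the Threshold

Let $\alpha\in(0,\pi)$ solve

$$\frac2\pi\int_0^\alpha\frac{\sin^2u\;du}{1+\gamma+2\sqrt\gamma\cos u}=\frac1K,\qquad\text{and put}\qquad g(K,\theta)=\frac{4}{3\sqrt\gamma\,\kappa(\pi-\alpha)} . \tag{3}$$

Let $P_{\rm pca}$ project onto the top $r$ eigenvectors of $\sum_i\boldsymbol z_i\boldsymbol z_i^T$.

**Theorem 2** (Collapse). *Let $p_j=1/K$, $N/r\to\infty$ and $m=0$, and fix $\epsilon>0$. Assume either*

* *(a) the bases are Gaussian and $g(K,\theta)<1$; or*
* *(b) the bases are orthonormal and $K\ge K_0(\theta)$, a constant depending only on $\theta$.*

*Then, with probability tending to one, $f_0$ has a local minimum that is not global. Moreover, the limit $(P_k^\infty)$ of Algorithm 1 satisfies*

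$$\max_k\tfrac1r\|P_k^\infty-P_{\rm pca}\|_F^2\to0\quad\text{in probability},$$

*and $f_0(P^\infty)$ tends to a positive constant.*

*The inequality $g<1$ holds if $K\theta\ge4$. It also holds if $K\ge18$ and $1/\theta\le K(K-6)^2/4$, and it holds at $(K,\theta)=(5,0.6)$.*

The experiment in [23] has $r=30$, so it does not conflict with this asymptotic statement. The proof is in Appendix C. Combining the two theorems gives the threshold.

**Corollary 1** (Sharp Threshold). *Fix $\delta\in(0,1)$ and let $K$ be large in terms of $\delta$. Take Gaussian bases, equal weights, $m=0$, fixed $\epsilon>0$ and $N/r\to\infty$. With probability tending to one, Algorithm 1 recovers the subspaces if $1/\theta\ge(1+\delta)K^3/4$ and collapses if $1/\theta\le(1-\delta)K^3/4$.*

## 4 The Saturated Product Objective

**Theorem 3** (Global Convergence at Every Ratio). *Let the bases be Gaussian or orthonormal. For every $K\ge2$ and $\theta\in(0,1)$ there is $m_0(K,\theta)$ with the following property. For $m\ge m_0$ there is $C=C(K,\theta,\boldsymbol p,m)$ such that, if $N\ge Cr$, the following hold with probability tending to one:*

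1. *$f_m$ is benign with constant $C$.*
2. *For every $\epsilon>0$ and almost every initialization, Algorithm 1 converges to the true subspaces up to relabeling.*

The order of the sample size is optimal, since $r$ points are needed to span one subspace.

Saturation helps for a simple reason. The response needed for instability is $\ell_m(\rho)\le\min(\rho,1/m)$. Near a true subspace the response exceeds $\rho$, and elsewhere it is bounded below by a constant.

## References

[1] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

[2] H. Bercovici, D. Voiculescu. Regularity questions for free convolution. *Oper. Theory Adv. Appl.* 104, 1998.

[3] P. Biane. Processes with free increments. *Math. Z.*, 1998.

[4] N. Boumal, P.-A. Absil, C. Cartis. Global rates of convergence for nonconvex optimization on manifolds. *IMA J. Numer. Anal.*, 2019.

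[5] J. Bun, J.-P. Bouchaud, M. Potters. Overlaps between eigenvectors of correlated random matrices. *Phys. Rev. E*, 2018.

[6] Y. Cao, H. Qi, H. Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

[7] P. Halmos. Two subspaces. *Trans. AMS*, 1969.

[8] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[9] R. Heckel, H. Bölcskei. Robust subspace clustering via thresholding. arXiv:1307.4891.

[10] C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright, M. Jordan. Local maxima in the likelihood of Gaussian mixture models. *NIPS*, 2016.

[11] J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.

[12] G. Lerman, T. Zhang. Robust recovery of multiple subspaces by geometric $\ell_p$ minimization. *Ann. Statist.*, 2011.

[13] H. Liu, P. Wang, L. Balzano. A concentration inequality for the covariance matrix of an arbitrary subset of random vectors. arXiv:2606.24766.

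[14] D. Park, C. Caramanis, S. Sanghavi. Greedy subspace clustering. *NIPS*, 2014.

[15] K. Rose, E. Gurewitz, G. Fox. Statistical mechanics and phase transitions in clustering. *Phys. Rev. Lett.*, 1990.

[16] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

[17] J. Silverstein, S. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.*, 1995.

[18] M. Soltanolkotabi, E. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 2012.

[19] Y. Ueda. Factoriality, type classification and fullness for free product von Neumann algebras. *Adv. Math.*, 2011.

[20] D. Voiculescu, K. Dykema, A. Nica. *Free Random Variables*. AMS, 1992.

[21] R. Vidal, Y. Ma, S. Sastry. Generalized principal component analysis. *IEEE Trans. PAMI*, 2005.

[22] P. Wang, H. Liu, A. M.-C. So, L. Balzano. Convergence and recovery guarantees of the K-subspaces method for subspace clustering. *ICML*, 2022.

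[23] K. Zhong, P. Jain, I. S. Dhillon. Mixed linear regression with multiple components. *NIPS*, 2016.

# Appendix

## A Proofs of Global Convergence

We write $\ell=\ell_m$ and $f=f_m$. The function $\ell$ is increasing and concave, and $\ell'=1-m\ell$. Hence

$$(\log\ell)''=-(\log\ell)'/\ell . \tag{4}$$

### A.1 Some Lemmata

Let class $j$ have $N_j$ points. Call a deterministic sequence of instances, with $r\to\infty$ and $r/d\to\theta$, *typical* if it satisfies two conditions.

**(T1)** The normalized trace of every product of the $\Sigma_j$, and the extreme singular values of each $U_j^*$, converge to their limits in the random model.

These limits exist in probability. The $\Sigma_j$ are asymptotically free [20], and the singular values tend to $1\pm\sqrt\theta$ for Gaussian bases. In particular $P_j^*$ is a fixed continuous function of $\Sigma_j$, so traces involving $P_j^*$ converge as well.

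**(T2)** For some $\eta\to0$, every class $j$ has $|N_j/N-p_j|\le\eta$ and, with sums taken within the class,

$$\Big\|\frac r{N_j}\sum_i\boldsymbol y_i\boldsymbol y_i^T-I\Big\|\le\eta,\qquad 
\Big\|\frac r{N_j}\sum_{i\in J}\boldsymbol y_i\boldsymbol y_i^T\Big\|\le\eta+C\sqrt{\frac{|J|}{N_j}}\quad\text{for all }J,$$

$$\sup_{\|A\|\le1}\frac1{N_j}\sum_i\big|\boldsymbol y_i^TA\boldsymbol y_i-\operatorname{tr}A/r\big|\le\eta .$$

**Lemma 1** (Uniform Law). *(a) For each fixed $\eta$, the inequalities in (T2) hold with probability tending to one when $N\ge C(\eta,\boldsymbol p)\,r$.*

*(b) Along a typical sequence, let $A_1,\dots,A_L$ be symmetric matrices of bounded norm, which may depend on the data. For a fixed smooth $h$, put $h_i=h((\boldsymbol z_i^TA_l\boldsymbol z_i)_l)$ and $\bar h_j=h((\langle A_l\rangle_j)_l)$. Then*

$$\frac1N\sum_{c_i=j}h_i=p_j\bar h_j+o(1),\qquad \frac rN\sum_{c_i=j}h_i\boldsymbol z_i\boldsymbol z_i^T=p_j\bar h_j\Sigma_j+o(1).$$

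**Lemma 2** (Instability of One Estimate). *Assume the setting of Theorem 1 or 3. Along a typical sequence, fix $\boldsymbol a\in(0,\infty)^K$. Let $P$ be a top-$r$ eigenprojection of a symmetric matrix $M(\boldsymbol a)+o(1)$, and suppose $\langle I-P\rangle_j\to\rho_j>0$ for all $j$. Then, along a subsequence, there are tangent vectors $X$ at $P$ with $\|X\|=O(1)$ such that*

$$u_j=\lim\langle X+X^T\rangle_j,\qquad b=\lim\tfrac2r\operatorname{tr}\big(M(\boldsymbol a)(X^TX-XX^T)\big)$$

*satisfy $b<\sum_ja_ju_j^2/\ell(\rho_j)$.*

**Lemma 3** (Dynamics). *For any data, $m\ge0$ and $\epsilon>0$, an update $P_k\to P_k'$ of Algorithm 1 satisfies*

$$f(P)-f(P')\ \ge\ \tfrac1r\operatorname{tr}\big(\hat M_k(P_k'-P_k)\big)\ \ge\ \tfrac{\epsilon}{2r}\|P_k'-P_k\|_F^2 . \tag{5}$$

*The iterates converge to a critical point. For almost every initialization, the Hessian at the limit is positive semidefinite.*

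Lemmata 1 and 3 are proved in Section A.3, and Lemma 2 in Appendix B.

### A.2 Proof of Theorems 1 and 3

By Lemma 3, the second assertion of each theorem follows from the first.

Suppose the first assertion fails for every $C$. Finitely many requirements of (T1) and (T2), at fixed tolerance, hold with probability tending to one when $N/r$ is a large enough constant. We can therefore select a typical sequence whose $n$-th instance is not benign with constant $n$. Let $(P_k)$ and $\xi\le r^{-2}$ witness this. Pass to a subsequence on which $\langle I-P_k\rangle_j\to\rho_{jk}$, and put

$$q_j=p_j\prod_k\ell(\rho_{jk}),\qquad a_{jk}=p_j\,\ell'(\rho_{jk})\prod_{l\ne k}\ell(\rho_{jl}),\qquad \boldsymbol a_k=(a_{jk})_j .$$

By Lemma 1, $\hat M_k=M(\boldsymbol a_k)+o(1)$.

**Step 1: each estimate is a top eigenspace.** The gradient bound gives $\|(I-P_k)\hat M_kP_k\|\le r\xi/2$.

Take unit vectors $\boldsymbol u\in\operatorname{range}P_k$ and $\boldsymbol u'\perp\operatorname{range}P_k$. Since $\ell$ is concave, the Hessian along $X=\boldsymbol u'\boldsymbol u^T$ is at most $\frac2r(\boldsymbol u^T\hat M_k\boldsymbol u-\boldsymbol u'^T\hat M_k\boldsymbol u')$. It is also at least $-\xi$. Thus $P_k$ is a top-$r$ eigenprojection of

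$$\tilde M_k=P_k\hat M_kP_k+(I-P_k)\hat M_k(I-P_k)+\tfrac{r\xi}2P_k,\qquad \|\tilde M_k-\hat M_k\|\le r\xi=o(1).$$

If $\rho_{jk}=0$, then $\|P_k-P_j^*\|_F^2=o(r)$. For $i\ne j$ we have $\|P_i^*-P_j^*\|_F^2/r\to2(1-\theta)$. So each column of $(\rho_{jk})$ has at most one zero.

**Step 2: all $q_j$ vanish.** In this case every row has a zero. After relabeling, the zeros are exactly the diagonal entries. Then $a_{kk}>0$ and $a_{jk}=0$ for $j\ne k$.

Split $\hat M_k$ into the contribution of class $k$ and a remainder $E_k$. By Lemma 1, the first part has range $\operatorname{range}P_k^*$ and its $r$-th eigenvalue is bounded below, while $E_k=o(1)$. The Davis–Kahan theorem gives

$$\delta:=\max_k\|P_k-P_k^*\|\le C\big(\max_k\|E_k\|+r\xi\big)=o(1).$$

For a point of class $j\ne k$, the weight in $\hat M_k$ contains the factor $\ell(\hat\rho_{ij})\le C\delta^2$. Hence $\|E_k\|\le C\delta^2$, and so $\delta\le C\delta^2+Cr\xi$. Eventually $\delta\le2Cr\xi$, which contradicts the choice of the sequence.

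**Step 3: some $q_i$ is positive.** Then $a_{ik}>0$ and $\rho_{ik}>0$ for every $k$. We first show that all $\rho_{jk}$ are positive.

If $\rho_{jk}=0$, then $j\ne i$, and Step 1 gives $\|(I-P_j^*)M(\boldsymbol a_k)P_j^*\|_F^2=o(d)$. By freeness, however,

$$\tfrac1d\|(I-P_j^*)M(\boldsymbol a_k)P_j^*\|_F^2\to\theta(1-\theta)\,\sigma^2\sum_{l\ne j}a_{lk}^2>0,$$

where $\sigma^2>0$ is the variance of the limiting spectral law of one $\Sigma_l$. So all $\rho_{jk}$, $q_j$ and $a_{jk}$ are positive.

Apply Lemma 2 to each $k$, obtaining $X_k$, $u_{jk}$ and $b_k$. For $\boldsymbol t\in\mathbb R^K$, consider the geodesic in the direction $(t_kX_k)_k$. The second derivative of $f$ along it is an average of a smooth function of bounded quadratic forms in $\boldsymbol z_i$. By Lemma 1 and (4), it converges to

$$\sum_j\frac1{q_j}\Big(\sum_ka_{jk}u_{jk}t_k\Big)^2+\sum_kt_k^2\Big(b_k-\sum_j\frac{a_{jk}u_{jk}^2}{\ell(\rho_{jk})}\Big). \tag{6}$$

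Since $P_k$ commutes with $\tilde M_k$, we have $\sum_ja_{jk}u_{jk}=\lim\frac2r\operatorname{tr}(\tilde M_kX_k)=0$. The $K\times K$ matrix $(a_{jk}u_{jk})$ is therefore singular.

Choose $\boldsymbol t\ne0$ in its kernel. Then (6) is strictly negative. But the direction has squared norm $O(r)$, so the Hessian bound makes the second derivative at least $-O(r\xi)=-o(1)$. This is a contradiction. ∎

### A.3 Proofs of the Lemmata

**Proof of Lemma 1.** (a) The class counts concentrate. The first matrix inequality is the usual covariance bound for sub-Gaussian vectors [8, Theorem 4.6.1]. The same theorem and a union bound over $J$ give

$$\Big\|\sum_{i\in J} r\boldsymbol y_i\boldsymbol y_i^T\Big\|\le C\big(r+|J|\log(eN_j/|J|)\big),$$

which implies the second.

For the third, note that $\|A\|_F\le\sqrt r$ and $\operatorname{Var}(\boldsymbol y^TA\boldsymbol y)\le2/r$. Symmetrization and contraction bound the expected supremum by $\sqrt{2/r}+C\sqrt{r/N_j}$. The bounded differences inequality gives concentration.

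(b) By the last inequality in (T2), the class average of $|h_i-\bar h_j|$ is at most $\delta^2$ for some $\delta\to0$. This proves the scalar statement. The differences are bounded, and at most $\delta N_j$ of them exceed $\delta$. Apply the subset bound to those points and the covariance bound to the others. ∎

**Proof of Lemma 3.** The first inequality in (5) is concavity of $\ell$.

For the second, let $B=\hat M_k+\epsilon I$ and $U=U_k$, and let $V$ be the polar factor of $BU$. Then $V$ spans the new estimate and maximizes $\operatorname{tr}(V^TBU)$ over orthonormal frames. Therefore

$$\operatorname{tr}B(P_k'-P_k)=2\operatorname{tr}(V-U)^TBU+\operatorname{tr}(V-U)^TB(V-U)\ge\epsilon\|V-U\|_F^2\ge\tfrac\epsilon2\|P_k'-P_k\|_F^2 .$$

*Convergence.* Let $T$ denote one sweep. The identity $(I-P_k)BP_k=(P_k'-P_k)BP_k$ and smoothness give $\|\operatorname{grad}f(P)\|\le C\|T(P)-P\|_F$. Here constants may depend on the instance. Together with (5), this is the strong descent condition of [1]. The function $f$ is analytic on a compact analytic manifold, so the iterates converge to a critical point. Critical points are exactly the fixed points of $T$.

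*Nonsingularity.* At a fixed point, the derivative of the $k$-th update in its own variable is

$$X\mapsto(B_\perp X+\mathcal CX)\,B_\parallel^{-1}.$$

Here $B_\parallel$ and $B_\perp$ are the positive definite blocks of $B$. The operator $\mathcal C$ comes from differentiating $\ell'$, and it is positive semidefinite because $\ell''\le0$. The update leaves the other variables unchanged, so $DT$ is invertible at every fixed point. Since $T$ is analytic on a connected manifold, $DT$ is invertible almost everywhere. Hence preimages of null sets are null.

*Strict saddles.* Let $H$ be the Hessian at a fixed point and $J=DT$. Expanding $f(P)-f(T(P))\ge c\|\operatorname{grad}f(P)\|^2$ to second order gives

$$(J\boldsymbol v)^TH(J\boldsymbol v)\le\boldsymbol v^TH\boldsymbol v-c\|H\boldsymbol v\|^2 .$$

If $\boldsymbol v^TH\boldsymbol v<0$, then $\|H\boldsymbol v\|^2\ge c'|\boldsymbol v^TH\boldsymbol v|$. So $(J^n\boldsymbol v)^TH(J^n\boldsymbol v)\to-\infty$ geometrically, and $J$ has spectral radius greater than one.

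By the center-stable manifold theorem [16, Theorem III.7], the points whose orbits remain in a small neighborhood of this fixed point form a null set. Countably many such neighborhoods cover all strict saddles. Taking preimages under the iterates of $T$ finishes the proof, as in [11]. ∎

## B The Response of the Top Eigenspace

Order the weights so that $a_1\ge\dots\ge a_K>0$, and write $M=M(\boldsymbol a)$. Let $\mu$ be the limiting spectral law of $M$. The bases are Gaussian except in the last part of Section B.2.

### B.1 Some Lemmata

The transform $s(\zeta)=\int(\lambda-\zeta)^{-1}d\mu$ satisfies

$$\zeta=-\frac1s+\theta\sum_ja_je_j,\qquad e_j=\frac1{1+a_js}. \tag{7}$$

By [17], $s$ extends continuously from the upper half-plane to $(0,\infty)$. There (7) persists with nonzero denominators, and $\mu$ has density $\operatorname{Im}s/\pi$. The extension is analytic where this density is positive.

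Since $\mu(0,\infty)=\min(1,K\theta)>\theta$, we can fix $t>0$ with $\mu(t,\infty)=\theta$. At $\zeta=t$ define

$$v=\operatorname{Im}s,\qquad\varphi_0=\arg(-1/s),\qquad\varphi_j=\arg(1+a_js),\qquad\sigma_j=\sin\varphi_j\quad(0\le j\le K).$$

All angles lie in $[0,\pi]$, and $\varphi_1\ge\dots\ge\varphi_K$.

Let $(\lambda_\alpha,\boldsymbol w_\alpha)$ be the eigenpairs of $M$. Put $Y_j=\Sigma_j-\theta|e_j(t)|^2I$. By (T1), the measures

$$\frac1d\sum_{\alpha,\beta}(\boldsymbol w_\alpha^TY_i\boldsymbol w_\beta)(\boldsymbol w_\alpha^TY_j\boldsymbol w_\beta)\,\delta_{(\lambda_\alpha,\lambda_\beta)}$$

have a weak limit $\Pi_{ij}$. We have $|\Pi_{ij}|\le(\Pi_{ii}+\Pi_{jj})/2$, and the marginals of $\Pi_{jj}$ are at most $C\mu$. The multiple of $I$ in $Y_j$ affects only the diagonal $\lambda=\lambda'$.

The *response matrix* is

$$\chi_{ij}=\frac2\theta\int_{\lambda>t>\lambda'}\frac{d\Pi_{ij}}{\lambda-\lambda'} .$$

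Let $\rho_1$ be the limit of $\langle I-1_{M>t}\rangle_1$.

**Lemma 4** (Closed Form). *The $\chi_{ij}$ are finite, and*

$$a_1\chi_{11}=\frac{2\theta}\pi\sum_{i>1}a_1a_i^2\,\frac{\psi(\varphi_1-\varphi_i)}{(a_1-a_i)^3}. \tag{8}$$

*If $v>0$, the last fraction equals $\kappa(\varphi_1-\varphi_i)\,v^3|e_1e_i|^3$, which is also its meaning when $a_i=a_1$. In this case*

$$\sigma_0^2=\theta\sum_{j\ge1}\sigma_j^2,\qquad\psi(\varphi_0)+\theta\sum_{j\ge1}\psi(\varphi_j)=\pi\theta. \tag{9}$$

*If $v=0$, then $a_1>a_2$ and $a_1\chi_{11}\ge2\rho_1>0$.*

**Lemma 5** (Lower Bound). *There is $h(K,\theta)>0$ such that $a_1\chi_{11}\ge h$ whenever $v>0$. Under (2) one can take $h>1$.*

### B.2 Proof of Lemma 2

**Gaussian bases.** Recall that $\ell(\rho_1)\le\min(\rho_1,1/m)$ and $\rho_1\le1$. Lemmata 4 and 5 therefore give $a_1\chi_{11}>\ell(\rho_1)$ under (2), and also whenever $m>1/h$.

Since $\mu$ has no atom at $t$, we have $\|P-1_{M>t}\|_F^2=o(d)$. For a polynomial $k(\lambda,\lambda')=\sum_lh_l(\lambda)\tilde h_l(\lambda')$, take

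$$X=(I-P)\sum_l\tilde h_l(M)\,\Sigma_1\,h_l(M)\,P .$$

This has bounded norm, and

$$u_1=\frac2\theta\int_{\lambda>t>\lambda'}k\,d\Pi_{11},\qquad b=\frac2\theta\int_{\lambda>t>\lambda'}(\lambda-\lambda')\,k^2\,d\Pi_{11}.$$

Let $k$ approximate $1/(\lambda-\lambda'+\eta)$ uniformly on the domain of integration, with $\eta$ small. Then both quantities are arbitrarily close to $\chi_{11}$. Hence $b<a_1u_1^2/\ell(\rho_1)$.

**Orthonormal bases.** Scale so that $a_1=1$. Take $X_j=(I-P)P_j^*P$ and let $v_j=\lim\|X_j\|_F^2/r$. This direction has $u_j=2v_j$ and $b\le2\|M\|v_j$. It therefore suffices to find $j$ with

$$2a_jv_j>\|M\|\,\ell(\rho_j). \tag{10}$$

Suppose first that $a_2\le1/(20K)$. Then $\|M-P_1^*\|\le1/20$, so eventually $\|P-P_1^*\|\le1/9$. Expressing $v_1$ and $\rho_1$ through principal angles gives $v_1\ge0.9\rho_1$. Thus (10) holds for $j=1$.

It remains to show that $\sum_ja_jv_j$ is bounded below on the compact set

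$$1=a_1\ge\dots\ge a_K\ge0,\qquad a_2\ge1/(20K).$$

Then (10) holds for large $m$, because $\|M\|\le K$ and $\ell\le1/m$.

Pass to the limiting free projections $\mathsf p_j$ of trace $\theta$, and let $L\ge2$ weights be positive. An atom of a free convolution is a sum of two atoms whose masses add to more than one, and its mass is the excess [2]. So $\sum_ja_j\mathsf p_j$ can have only two atoms. One is at its bottom, with mass $(1-L\theta)_+<1-\theta$. The other is at its top, with mass $(1-L(1-\theta))_+<\theta$.

Its top spectral projection $\mathsf P$ of trace $\theta$ is thus well defined and depends continuously on $\boldsymbol a$ in $L^2$. By compactness, it is enough to show that $\mathsf P$ cannot commute with all $L$ projections.

* If $L=2$, the generic part of the pair decomposes into $2\times2$ blocks [7]. In each block $\mathsf P$ has rank one, so it is not central.
* If $L\ge3$, the generated von Neumann algebra is the direct sum of a factor and a finite-dimensional algebra [19, Theorem 4.1]. If $\mathsf P$ were central, either $\mathsf P$ or $1-\mathsf P$ would lie in the finite-dimensional summand. That projection would consist of atoms of $\sum_ja_j\mathsf p_j$, contrary to the two mass bounds. ∎

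### B.3 Proofs of the Lemmata

**Proof of Lemma 4.**

**Step 1: two resolvents.** Let $R=(M-\zeta)^{-1}$, and let a prime denote evaluation at a second nonreal point $\zeta'$. The limits below are determined by (T1), so we may compute them in the random model.

For a column $\boldsymbol g$ of $U_j^*$, the Sherman–Morrison formula gives

$$R\boldsymbol g=\frac{R_{\boldsymbol g}\boldsymbol g}{1+a_j\boldsymbol g^TR_{\boldsymbol g}\boldsymbol g},$$

where $R_{\boldsymbol g}$ omits that column. The scalar multiplier is bounded and tends to $e_j$. Consequently

$$\boldsymbol g^TR\boldsymbol g\to se_j,\qquad \tfrac1d\operatorname{tr}RR'\to D:=\frac{s-s'}{\zeta-\zeta'},\qquad \tfrac1d\operatorname{tr}\Sigma_jRR'\to\theta e_je_j'D .$$

For distinct columns $\boldsymbol g$ of $U_i^*$ and $\tilde{\boldsymbol g}$ of $U_j^*$, omitting both gives

$$d\,\mathbb E\big[(\boldsymbol g^TR\tilde{\boldsymbol g})(\boldsymbol g^TR'\tilde{\boldsymbol g})\big]\to e_ie_i'e_je_j'D .$$

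Summing over pairs of columns, and expanding $Y_i$ and $Y_j$, yields

$$T_{ij}(\zeta,\zeta'):=\int\frac{d\Pi_{ij}}{(\lambda-\zeta)(\lambda'-\zeta')}=\delta_{ij}\,\theta ss'e_je_j'+\theta^2\big(e_ie_i'-|e_i(t)|^2\big)\big(e_je_j'-|e_j(t)|^2\big)D. \tag{11}$$

**Step 2: a contour formula.** Let $h_\eta(\lambda)=\frac1\pi\arctan\frac{\lambda-t}\eta$. Its divided difference is

$$k_\eta(\lambda,\lambda')=\frac{h_\eta(\lambda)-h_\eta(\lambda')}{\lambda-\lambda'}=\frac1\pi\operatorname{Im}\int_{t+i\infty}^{t+i\eta}\frac{d\zeta}{(\lambda-\zeta)(\lambda'-\zeta)} .$$

When $\lambda$ and $\lambda'$ are on opposite sides of $t$, $k_\eta$ increases to $1/|\lambda-\lambda'|$ as $\eta\downarrow0$. When they are on the same side,

$$0\le k_\eta\le\eta\,W(\lambda)W(\lambda'),\qquad W(\lambda)=\frac1{|\lambda-t|+\eta}.$$

We claim that $\eta\int W\otimes W\,d\Pi_{jj}\to0$.

If $v=0$, the bound on the marginals shows that this quantity is at most $C\eta\int W^2d\mu\le C\operatorname{Im}s(t+i\eta)\to0$.

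If $v>0$, then $T_{jj}$ is bounded for $\zeta,\zeta'\in\{t+iy:0<|y|\le1\}$. Indeed, in the same half-plane $D$ is bounded by analyticity. In opposite half-planes $e_je_j'-|e_j(t)|^2=O(|\zeta-\zeta'|)$, which cancels the pole of $D$.

It follows that the Poisson kernels $\mathcal P_y(\lambda)=y/((\lambda-t)^2+y^2)$ satisfy $\int\mathcal P_y\otimes\mathcal P_{y'}\,d\Pi_{jj}\le C$ for $y,y'\in(0,1]$. On the support of $\mu$ we have $W\le C\int_\eta^1\mathcal P_y\,dy/y$. The quantity in the claim is therefore $O(\eta\log^2\eta)$.

Monotone convergence for $i=j$, followed by dominated convergence for $i\ne j$, now gives

$$\theta\chi_{ij}=\frac1\pi\operatorname{Im}\int_{t+i\infty}^tT_{ij}(\zeta,\zeta)\,d\zeta .$$

This is finite. The first term of (11) is integrable, and in the second $D\,d\zeta=ds$.

**Step 3: evaluation.** Let $i\ne j$ and $\Delta=a_i-a_j\ne0$. Outside integrals, all quantities are evaluated at $t$. We have

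$$\operatorname{Im}\int_0^{s(t)}e_j^2\,ds=v|e_j|^2,\qquad\operatorname{Im}\int_0^{s(t)}e_ie_j\,ds=\frac{\varphi_i-\varphi_j}\Delta,\qquad e_ie_j=\frac{a_ie_i-a_je_j}\Delta .$$

Hence

$$\chi_{ij}=\frac\theta\pi\Big[\operatorname{Im}\int_0^{s(t)}e_i^2e_j^2\,ds-v|e_ie_j|^2\Big]=-\frac{2\theta a_ia_j}{\pi\Delta^2}\Big[\frac{\varphi_i-\varphi_j}\Delta-v\operatorname{Re}(e_i\bar e_j)\Big].$$

Since $\sin(\varphi_i-\varphi_j)=\Delta v|e_ie_j|$, the last bracket equals $\psi(\varphi_i-\varphi_j)/\Delta$. The case $\Delta=0$ follows by continuity of the integral with its endpoint held fixed.

Finally, $\sum_ia_i\Sigma_i=M$ is diagonal in its eigenbasis, so $\sum_ia_i\chi_{1i}=0$. This proves (8).

**Step 4: the angles.** By (7), a primitive of $-s\,d\zeta$ is $\log(-1/s)+\theta\sum_j[\log(1+a_js)+e_j-1]$. Its imaginary part at $t$ is $\pi\mu(t,\infty)$. Thus

$$\varphi_0+\theta\sum_j\big(\varphi_j-\sigma_j|e_j|\big)=\pi\theta. \tag{12}$$

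Suppose $v>0$. The law of sines in the triangle with vertices $0,1,1+a_js$ gives

$$a_j|se_j|=\sigma_j/\sigma_0,\qquad|e_j|=\cos\varphi_j+\sigma_j\cot\varphi_0. \tag{13}$$

The imaginary part of (7) reads $\theta\sum_ja_j^2|se_j|^2=1$, which is the first identity in (9). Substituting it and (13) into (12) gives the second.

Suppose instead $v=0$. All angles are $0$ or $\pi$. Then (12) forces $\varphi_0=0$, $\varphi_1=\pi$ and $\varphi_i=0$ for $i>1$. In particular $a_1>a_2$.

The limiting spectral measure of a column of $U_j^*$ has transform $se_j$. Therefore

$$\lim\langle1_{M>t}\rangle_j=\frac1\pi\operatorname{Im}\int^t(-se_j)\,d\zeta, \tag{14}$$

where the path starts at a large real point and runs through the upper half-plane. This formula holds for any $v$. When $v=0$, the path in the $s$-plane passes over only the pole $-1/a_1$. Taking the residue gives

$$\rho_1=\theta\sum_{i>1}\frac{a_i^2}{(a_1-a_i)^2}.$$

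By (8), $a_1\chi_{11}=2\theta\sum_{i>1}a_1a_i^2/(a_1-a_i)^3\ge2\rho_1$. ∎

**Proof of Lemma 5.** Scale so that $a_1=1$, and assume $v>0$.

**Step 1: positivity for every $\theta$.** If $(K-1)a_2(1+\sqrt\theta)^2<(1-\sqrt\theta)^2$, Weyl's inequalities place $t$ in a closed spectral gap, where $v=0$. So $a_2\ge c(K,\theta)>0$.

Put $\omega=-1/s$. Then $\arg(\omega-a_j)=\varphi_0+\varphi_j$ and $\theta\sum_ja_j^2/|\omega-a_j|^2=1$. Hence $\omega$ is bounded and stays away from $a_1$ and $a_2$. Also

$$\sin(\varphi_1-\varphi_2)=\frac{(1-a_2)\operatorname{Im}\omega}{|\omega-1|\,|\omega-a_2|},$$

so the term $i=2$ in (8) is at least $c(\operatorname{Im}\omega)^3$.

Suppose $\chi_{11}\to0$ along some sequence of weights. Along a subsequence the weights converge and $\omega$ tends to a real number $u$. There are three cases.

* If $a_2<u<1$, then $\varphi_1-\varphi_2\to\pi$. This contradicts (8).
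* If $u>1$, all angles tend to zero. This contradicts (9).
* If $u<a_2$, then $\varphi_1$ and $\varphi_2$ are both $\pi-\varphi_0+o(1)$. The left side of the second identity in (9) is then at least $\pi\min(1,2\theta)-o(1)$, which exceeds $\pi\theta$.

This proves that $h>0$.

**Step 2: the sharp bound.** Assume (2) with $C_0$ large. Then $\sqrt\gamma\le\min(2/K,1/100)$.

From (9) we get $\varphi_0\le\pi/2$, and $\varphi_i\le\min(\varphi_1,\pi-\varphi_1)$ for $i>1$. Thus $\sigma_1$ is the largest of $\sigma_1,\dots,\sigma_K$, and $\sigma_0\le\sqrt\gamma\,\sigma_1$.

Put $A=\sum_{j\ge1}\sigma_j^3$. Since $\kappa\ge2/3$, we have $A\le3\pi/2$. Hölder's inequality gives

$$\sigma_0^3\le\theta\sqrt\gamma\,A,\qquad\psi(\varphi_0)/\theta\le\tfrac\pi2\sqrt\gamma\,A. \tag{15}$$

By (13), $|1+s|\le\sqrt\gamma\,|s|$, so $1/|s|\ge1-\sqrt\gamma$. Now substitute $v|e_1|=\sigma_1$ and $a_i|e_i|=\sigma_i/(|s|\sigma_0)$ into (8). Using $a_i\le1$ and (15), we obtain

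$$\chi_{11}\ \ge\ \frac{2(1-\sqrt\gamma)^3}{\pi\sqrt\gamma}\sum_{i>1}\frac{\sigma_i^3}A\;\sigma_1^3\,\kappa(\varphi_1-\varphi_i). \tag{16}$$

*Case $\varphi_1\le\pi/2$.* By (9) and (15), $A\ge1.9$ and $\psi(\varphi_1)\ge\pi(1-3\sqrt\gamma)/K$. So $y=\sigma_1^3=\psi(\varphi_1)/\kappa(\varphi_1)$ is at least $1/K$.

If $y\le3\pi/(2K)$, then $\kappa(\varphi_1)=\frac23+O(K^{-2/3})$. In all cases, therefore, $y\ge\frac{3\pi}{2K}(1-O(K^{-2/3}))$.

The sum in (16) is at least $\frac23y(1-y/1.9)$, a concave function of $y\le1$. Hence, with absolute constants $c_1,C_1>0$,

$$\chi_{11}\ge\frac2{K\sqrt\gamma}\max\{c_1,\,1-C_1K^{-2/3}\}.$$

Condition (2) says that $2/(K\sqrt\gamma)\ge(1+C_0K^{-2/3})^{1/2}$. For large enough $C_0$, the right side above exceeds one for every $K\ge2$.

*Case $\varphi_1>\pi/2$.* By (9) and (15),

$$\tfrac23\sigma_1^3\le\psi(\pi-\varphi_1)\le\tfrac\pi2\sum_{i>1}\sigma_i^3+\tfrac\pi2\sqrt\gamma\,A .$$

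This gives $\sum_{i>1}\sigma_i^3\ge A/4$.

We also have $\sigma_1^3\kappa(\varphi_1-\varphi_i)\ge1/6$. If $\varphi_1\le3\pi/4$, this follows from $\sigma_1\ge1/\sqrt2$. Otherwise it follows from $\varphi_1-\varphi_i\ge\pi/2$ and $\sin(\varphi_1-\varphi_i)\le2\sigma_1$.

Since $\sqrt\gamma\le1/100$, (16) gives $\chi_{11}>2$. ∎

## C Proofs of Collapse

### C.1 Some Lemmata

For positive $\boldsymbol a$, let

$$\phi(\boldsymbol a)=\lim\frac1r\max_P\operatorname{tr}\big(M(\boldsymbol a)P\big),$$

where $P$ ranges over projections of rank $r$. The convergence is locally uniform. Put $M_0=M(\boldsymbol 1)$, $\bar x=\phi(\boldsymbol 1)/K$ and $\bar\rho=1-\bar x$. Let $t$ be the upper $\theta$-quantile of the limiting law of $M_0$.

**Lemma 6** (Curvature at Equal Weights). *Under either assumption of Theorem 2, that law has a positive continuous density near $t$. There is $w$ with $0\le w<\bar\rho$ such that*

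$$\phi(\boldsymbol 1+\boldsymbol\delta)=K\bar x+\tfrac w2\|\boldsymbol\delta\|^2+o(\|\boldsymbol\delta\|^2)\qquad\text{for }\boldsymbol\delta\perp\boldsymbol 1 .$$

### C.2 Proof of Theorem 2

By Lemma 1 and passage to subsequences, we may assume that the data are typical. Associate with $(P_k)$ the overlaps $x_{jk}=\langle P_k\rangle_j$. Uniformly over all tuples,

$$f_0=F(x)+o(1),\qquad F(x)=\frac1K\sum_j\prod_k(1-x_{jk}).$$

Every limit point of a column $\boldsymbol x_k$ lies in

$$\mathcal X=\{\boldsymbol x\in[0,1]^K:\ \boldsymbol a^T\boldsymbol x\le\phi(\boldsymbol a)\text{ for all positive }\boldsymbol a\}.$$

Let $x^\circ$ be the array with all entries $\bar x$. It is the limit of the overlaps of $(P_{\rm pca},\dots,P_{\rm pca})$.

**Step 1: $x^\circ$ is a strict local minimum of $F$ on $\mathcal X^K$.** Fix $w'\in(w,\bar\rho)$. Write a nearby column as $(\bar x-h)\boldsymbol 1+\boldsymbol y$ with $\boldsymbol y\perp\boldsymbol 1$.

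Test the constraint with $\boldsymbol a=\boldsymbol 1+\boldsymbol y/w'$. Lemma 6 gives $\|\boldsymbol y\|^2\le2w'Kh$. In particular $h>0$ unless the column equals $\bar x\boldsymbol 1$. Therefore

$$\sum_j\log(1-x_{jk})=K\log\bar\rho+\frac{Kh}{\bar\rho}-\frac{\|\boldsymbol y\|^2}{2\bar\rho^2}+O(h^{3/2})\ \ge\ K\log\bar\rho+ch .$$

By the AM–GM inequality, $F(x)\ge\exp\big(\frac1K\sum_{j,k}\log(1-x_{jk})\big)$. This exceeds $\bar\rho^K=F(x^\circ)$ for all nearby $x\ne x^\circ$.

**Step 2: the minimum traps the iteration.** Fix a small $R>0$. By (5) and Lemma 1,

$$\tfrac\epsilon{2r}\|P_k'-P_k\|_F^2\le\phi(\boldsymbol a_k)-\boldsymbol a_k^T\boldsymbol x_k+o(1),\qquad a_{jk}=\tfrac1K\prod_{l\ne k}(1-x_{jl}).$$

Apart from the $o(1)$ term, the right side is continuous in $x$ and vanishes at $x^\circ$. So there is $R'\in(0,R)$ such that, for large $r$, an update from the ball $\|x-x^\circ\|<R'$ stays within distance $2R$ of $x^\circ$.

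By Step 1 and compactness, there is $\delta>0$ such that eventually

$$f_0\ge\bar\rho^K+2\delta\qquad\text{whenever}\qquad R'\le\|x-x^\circ\|\le2R .$$

The minimum of $f_0$ over $\|x-x^\circ\|\le2R$ is thus attained in the interior. Its value is positive, so it is a local minimum that is not global.

Since $f_0$ never increases, an iterate with $\|x-x^\circ\|<R'$ and $f_0\le\bar\rho^K+\delta$ never leaves this ball.

**Step 3: random initialization enters the trap.** We claim that after any fixed number of updates the following hold.

* Each $P_k$ is within $o(1)$ of the projection onto $h_k(M_0)U_k^0$. Here $U_k^0$ is the initial frame, and $h_k$ is a deterministic product of factors $\epsilon+c\lambda$ with $\bar\rho^{K-1}/K\le c\le1/K$.
* Each $x_{jk}$ converges in probability to a constant that does not depend on $j$ and is at most $\bar x$.

We argue by induction. The first statement implies the second. Indeed, $P_k$ is then within $o(1)$ of the support projection of $h_k(M_0)U_k^0U_k^{0T}h_k(M_0)$, whose nonzero eigenvalues are bounded away from zero. That projection can be approximated in norm by a fixed polynomial in $M_0$ and $U_k^0U_k^{0T}$. Asymptotic freeness gives deterministic limits for its overlaps. By symmetry they do not depend on $j$, and they are at most $\phi(\boldsymbol 1)/K$.

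The second statement and Lemma 1 give $\hat M_k=cM_0+o(1)$ with $c$ in the stated range. Because $\epsilon>0$, a power step is Lipschitz in spectral norm. So the first statement holds after the next update.

Now fix a small $\eta>0$. The spectral subspace of $M_0$ above $t-\eta$ has dimension at least $(\theta+c_\eta)d$, with $c_\eta>0$, and it is independent of $U_k^0$. With probability tending to one, the projection of $U_k^0$ onto it has smallest singular value at least $c_\eta'>0$.

After $n$ sweeps, $h_k(\lambda)/h_k(\lambda')\ge(1+c\eta)^n$ whenever $\lambda\ge\lambda'+\eta$ lie in the spectrum. Hence every unit vector in the range of $P_k$ has a component of norm at most $(1+c\eta)^{-n}/c_\eta'+o(1)$ below $t-2\eta$. The spectral subspace above $t-2\eta$ has dimension $r+O(\eta)d$.

Choosing $\eta$ small and then $n$ large puts $x$ arbitrarily close to $x^\circ$. Step 2 then applies.

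**Step 4: conclusion.** Since $R$ was arbitrary, the overlaps of the limit $P^\infty$ tend to $x^\circ$ in probability. So $f_0(P^\infty)\to\bar\rho^K$ and $\operatorname{tr}M_0(P_{\rm pca}-P_k^\infty)=o(r)$. The limiting law has no atom at $t$, so the latter implies $\|P_k^\infty-P_{\rm pca}\|_F^2=o(r)$.

The sufficient conditions for $g<1$ are verified at the end of Section C.3. ∎

### C.3 Proof of Lemma 6

Let $\mathcal R$ be the $R$-transform of one $\Sigma_j$. For Gaussian bases $\mathcal R(u)=\theta/(1-u)$. For orthonormal bases $\mathcal R(u)=\theta+\theta(1-\theta)u+O(u^2)$, which is analytic near zero.

By subordination [3], formulas (7) and (14) take the common form

$$\zeta(s)=-\frac1s+\sum_ja_j\mathcal R(-a_js),\qquad x_j(\boldsymbol a)=\frac1{\pi\theta}\operatorname{Im}\int^{s(t)}(-s)\,\mathcal R(-a_js)\,\zeta'(s)\,ds. \tag{17}$$

Here $x_j(\boldsymbol a)$ is the limiting overlap of the top-$r$ eigenprojection of $M(\boldsymbol a)$. The vector $\boldsymbol x(\boldsymbol a)$ is a subgradient of the convex function $\phi$.

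Suppose that, at $\boldsymbol a=\boldsymbol 1$, the point $s(t)$ is nonreal and $\zeta'(s(t))\ne0$. By the implicit function theorem, $t$, $s(t)$ and $\boldsymbol x$ are then smooth in $\boldsymbol a$ near $\boldsymbol 1$, and $\boldsymbol x=\nabla\phi$.

The function $\zeta(\cdot)$ and the endpoint $s(t)$ are symmetric in $\boldsymbol a$. They therefore have zero derivative in directions $\boldsymbol\delta\perp\boldsymbol 1$. Differentiating (17) gives the expansion in the lemma, with

$$w=\frac1{\pi\theta}\operatorname{Im}\int^{s(t)}s^2\,\mathcal R'(-s)\,d\zeta . \tag{18}$$

**Gaussian bases.** Put $u=-1-1/s$, so that $\zeta=1+\gamma+u+\gamma/u$. On the support of the Marchenko–Pastur density, $u=\sqrt\gamma e^{i\alpha}$. The quantile condition is the first equation in (3). Since $\alpha\in(0,\pi)$, the required nondegeneracy holds.

Equations (17) and (18) become

$$\bar x=\frac1\pi\operatorname{Im}\int\frac{d\zeta}u=\frac{\psi(\alpha)}\pi,\qquad w=\frac1\pi\operatorname{Im}\int\frac{d\zeta}{u^2}=\frac{4\sin^3\alpha}{3\pi\sqrt\gamma}.$$

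Thus $\bar\rho=\psi(\pi-\alpha)/\pi$ and $w/\bar\rho=g(K,\theta)<1$.

**Orthonormal bases.** Fix $\theta$, and put $\varsigma=\sqrt{K\theta(1-\theta)}$ and $\tilde s=\varsigma s$. Uniformly for bounded $\tilde s$,

$$\frac{\zeta-K\theta}\varsigma=-\frac1{\tilde s}-\tilde s+O(K^{-1/2}).$$

The limit as $K\to\infty$ is the equation of the semicircle law, and the rescaled quantile converges to an interior point of its support. So for large $K$, $s(t)$ is nonreal and $\zeta'(s(t))\ne0$.

The integration path can be chosen with $|s|=O(K^{-1/2})$ and with length $O(K^{1/2})$ in $\zeta$. Then (17) and (18) give $\bar x=\theta+O(K^{-1/2})$ and $w=O(K^{-1/2})$. Hence $w<\bar\rho$ for $K\ge K_0(\theta)$. ∎

**Sufficient conditions for $g<1$.** Since $\kappa>2/3$, the Gaussian formulas give

$$w<\frac{2\min(\bar x,\bar\rho)}{\sqrt\gamma}.$$

This settles the case $\gamma\ge4$.

Otherwise put $b=\sqrt\gamma$. The top of the spectrum of $M_0$ is $(1+b)^2$, so $K\bar x\le(1+b)^2$. It therefore suffices that

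$$(2+b)(1+b)^2\le Kb .$$

For $K\ge18$ this holds at $b=2$ and at $b=2/(K-6)$. By convexity it holds between them. The inequality $b\ge2/(K-6)$ is the same as $1/\theta\le K(K-6)^2/4$.

Finally, let $K=5$ and $\theta=0.6$, so that $\gamma=3$. At $\alpha=3\pi/4$ the left side of the first equation in (3) equals $0.248\ldots$, which exceeds $1/5$. Hence $\alpha<3\pi/4$, and

$$g<\frac4{3\sqrt3\,\kappa(\pi/4)}<0.96 .\qquad∎$$
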